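# Hierarchical restricted isometry of Kronecker products from a single matrix inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roth, Flinth, Kueng, Eisert and Wunder showed that if $\mathbf A$ and $\mathbf B$ have the restricted isometry property (RIP) of orders $s$ and $\sigma$, then $\mathbf A\otimes\mathbf B$ has the $(s,\sigma)$-hierarchical RIP (HiRIP). Earlier proofs rearrange or decompose a partially measured signal to produce sparse vectors on which $\mathbf A$ can be tested. We give a proof of a few lines that omits this step. On the active blocks, the RIP of $\mathbf A$ is an inequality between two matrices, and it suffices to tensor it with $\mathbf B^*\mathbf B$. The proof gives the original constant, treats the upper and lower bounds together, and holds over the real and complex numbers. It also covers any number of levels and yields the exact value of the HiRIP constant.

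## I. Introduction

In compressed sensing, a structured signal $\mathbf x\in\mathbb K^d$, where $\mathbb K$ is $\mathbb R$ or $\mathbb C$, is to be recovered from few noisy measurements $\mathbf y=\mathbf A\mathbf x+\mathbf e$. Many recovery guarantees rest on the *restricted isometry property* (RIP). The RIP constant $\delta_s^{\mathbf A}$ is the least $\delta\ge0$ such that

$$
\big|\,\|\mathbf A\mathbf x\|^2-\|\mathbf x\|^2\,\big|\le\delta\,\|\mathbf x\|^2 \tag{1}
$$

for every $\mathbf x$ with at most $s$ non-zero entries. Throughout, $\|\cdot\|$ is the Euclidean norm.

### A. Kronecker product measurements

Suppose that $N$ users encode messages $\mathbf x_i\in\mathbb K^n$ with the same matrix $\mathbf B$, and a receiver records the mixtures $\sum_i a_{k,i}\mathbf B\mathbf x_i$. The stacked signal $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)$ is then measured by the block matrix $\mathbf A\otimes\mathbf B=(a_{k,i}\mathbf B)_{k,i}$.

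The ordinary RIP constants of such products were bounded from below by Jokar and Mehrmann [1] and from above by Duarte and Baraniuk [2]. The upper bound is obtained by restricting *both* factors to the columns that the signal uses and multiplying their singular values.

### B. Hierarchically sparse vectors

If few users are active and their messages are sparse, the signal has the following structure.

**Definition 1** (Hierarchical sparsity). A vector $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)\in\mathbb K^{Nn}$ is *$(s,\sigma)$-sparse* if no more than $s$ of its blocks $\mathbf x_i\in\mathbb K^n$ are non-zero and no block has more than $\sigma$ non-zero entries.

The blocks may have different supports. Together they can use $s\sigma$ columns of $\mathbf B$, so restricting both factors would require the RIP of order $s\sigma$ for $\mathbf B$. The main theorem of Roth et al. [3] (see also Ref. [4]) says that order $\sigma$ is enough. We know of three proofs.

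- The original proof [3] factors $\mathbf A\otimes\mathbf B$ and uses a flip operator to regroup the entries of the vectors $\mathbf B\mathbf x_i$ into $s$-sparse vectors.
- Flinth et al. [5, Theorem 2.1] form the Gram matrix of the $\mathbf B\mathbf x_i$, expand it in $s$-sparse eigenvectors, and estimate in the nuclear norm.
- He and Joseph [6, Theorem 1] give the shortest of the three. They reshape $\mathbf x$ into a matrix $\mathbf X$, rewrite the measurement as $\mathbf A(\mathbf B\mathbf X)^T$, check that the columns of $(\mathbf B\mathbf X)^T$ are $s$-sparse, and estimate column by column.

Each proof constructs auxiliary sparse vectors to insert into (1). Ours constructs none. We restrict only *one* factor, $\mathbf A$, and then replace its Gram matrix by the identity in the semidefinite order. This replacement needs nothing from the other factor except $\mathbf B^*\mathbf B\succeq0$, so the differing supports of the blocks cause no difficulty.

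The ingredients are classical. Positivity of Kronecker products is textbook material [7, Ch. 4], and using it in this way parallels the usual proof of Schur's eigenvalue bounds for Hadamard products [7, Ch. 5]. The restriction to active columns is as in Ref. [2], and the case $\mathbf B=\mathrm{Id}$ goes back to Eldar and Mishali [8]. Our intermediate estimate (4) also occurs in Refs. [3], [5], [6]. Our contribution is to read it off directly from the hypothesis on $\mathbf A$.

Section II contains the proof and its multilevel version. Section III uses the same argument to compute the HiRIP constant exactly.

## II. Main Results

**Definition 2** (HiRIP). For a matrix $\mathbf H$ with $Nn$ columns, $\delta^{\mathbf H}_{s,\sigma}$ is the least $\delta\ge0$ such that $\big|\|\mathbf H\mathbf x\|^2-\|\mathbf x\|^2\big|\le\delta\|\mathbf x\|^2$ for all $(s,\sigma)$-sparse $\mathbf x$.

**Theorem 1** (Main result of Ref. [3]). *For all $\mathbf A\in\mathbb K^{M\times N}$ and $\mathbf B\in\mathbb K^{m\times n}$,*

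$$
\delta^{\mathbf A\otimes\mathbf B}_{s,\sigma}\le\delta_s^{\mathbf A}+\delta_\sigma^{\mathbf B}+\delta_s^{\mathbf A}\delta_\sigma^{\mathbf B}.
$$

For Hermitian matrices, $\mathbf P\preceq\mathbf Q$ means that $\mathbf u^*\mathbf P\mathbf u\le\mathbf u^*\mathbf Q\mathbf u$ for all $\mathbf u$, or equivalently that $\mathbf Q-\mathbf P=\mathbf C^*\mathbf C$ for some $\mathbf C$. Apart from linearity, we use one property of the Kronecker product:

$$
(\mathbf C\otimes\mathbf B)^*(\mathbf C\otimes\mathbf B)=\mathbf C^*\mathbf C\otimes\mathbf B^*\mathbf B. \tag{2}
$$

It holds because both sides have $(i,j)$-th block $\sum_k\overline{c_{k,i}}\,c_{k,j}\,\mathbf B^*\mathbf B$. The left side is positive semidefinite, so $\mathbf P\preceq\mathbf Q$ implies $\mathbf P\otimes\mathbf B^*\mathbf B\preceq\mathbf Q\otimes\mathbf B^*\mathbf B$.

*Proof of Theorem 1.* Put $\delta=\delta_s^{\mathbf A}$ and $\varepsilon=\delta_\sigma^{\mathbf B}$, and let $\mathbf x\neq0$ be $(s,\sigma)$-sparse. Delete the zero blocks of $\mathbf x$ and the matching columns of $\mathbf A$. This changes neither $\|\mathbf x\|$ nor $(\mathbf A\otimes\mathbf B)\mathbf x$. At most $s$ columns remain, so (1) now holds for every vector, that is,

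$$
(1-\delta)\,\mathrm{Id}\preceq\mathbf A^*\mathbf A\preceq(1+\delta)\,\mathrm{Id}. \tag{3}
$$

Tensor (3) with $\mathbf B^*\mathbf B$ and evaluate the quadratic forms at $\mathbf x$. With $q=\mathbf x^*(\mathrm{Id}\otimes\mathbf B^*\mathbf B)\mathbf x=\sum_i\|\mathbf B\mathbf x_i\|^2$, this gives

$$
\big|\,\|(\mathbf A\otimes\mathbf B)\mathbf x\|^2-q\,\big|\le\delta q. \tag{4}
$$

The RIP of $\mathbf B$ gives $\big|q-\|\mathbf x\|^2\big|\le\varepsilon\|\mathbf x\|^2$. Hence $\|(\mathbf A\otimes\mathbf B)\mathbf x\|^2$ differs from $\|\mathbf x\|^2$ by at most $\big(\delta(1+\varepsilon)+\varepsilon\big)\|\mathbf x\|^2$. ∎

The proof does not require $\delta$ or $\varepsilon$ to be less than one. It uses the sparsity within the blocks only to compare $q$ with $\|\mathbf x\|^2$, and so it also proves the multilevel theorem of Ref. [3].

**Definition 3** (Multilevel sparsity and HiRIP). A vector in $\mathbb K^{n_1\cdots n_L}$ is *$(s_1,\dots,s_L)$-sparse* if no more than $s_1$ of its $n_1$ blocks are non-zero and every block is $(s_2,\dots,s_L)$-sparse. For $L=1$ this means ordinary $s_1$-sparsity. The constant $\delta^{\mathbf H}_{s_1,\dots,s_L}$ is defined as in Definition 2, using these vectors.

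**Theorem 2** ([3]). *For $L\ge2$, a matrix $\mathbf A$ with $n_1$ columns and a matrix $\mathbf B$ with $n_2\cdots n_L$ columns,*

$$
1+\delta^{\mathbf A\otimes\mathbf B}_{s_1,\dots,s_L}\le\big(1+\delta^{\mathbf A}_{s_1}\big)\big(1+\delta^{\mathbf B}_{s_2,\dots,s_L}\big).
$$

*Consequently, for matrices $\mathbf A_\ell$ with $n_\ell$ columns,*

$$
\delta^{\mathbf A_1\otimes\dots\otimes\mathbf A_L}_{s_1,\dots,s_L}\le\prod_{\ell=1}^L\big(1+\delta^{\mathbf A_\ell}_{s_\ell}\big)-1.
$$

*Proof.* For the first claim, take $s=s_1$ and $\varepsilon=\delta^{\mathbf B}_{s_2,\dots,s_L}$ in the proof of Theorem 1. The second follows by induction on $L$. ∎

The generalisation in Ref. [5, Theorem 2.1] follows as well. It concerns operators $\mathbf H\mathbf x=\sum_i\mathbf a_i\otimes\mathbf B_i\mathbf x_i$, where the $\mathbf a_i$ are the columns of $\mathbf A$ and block $i$ has its own matrix $\mathbf B_i$ and sparsity $\sigma_i$. Set $\mathbf B=[\mathbf B_1,\dots,\mathbf B_N]$, and pad each $\mathbf x_i$ with zeros to a vector $\tilde{\mathbf x}_i$ with $\mathbf B\tilde{\mathbf x}_i=\mathbf B_i\mathbf x_i$. Then $\mathbf H\mathbf x=(\mathbf A\otimes\mathbf B)\tilde{\mathbf x}$ and $\|\tilde{\mathbf x}\|=\|\mathbf x\|$. The proof of Theorem 1, applied to $\tilde{\mathbf x}$, gives the bound $\delta+\varepsilon+\delta\varepsilon$ with $\varepsilon=\max_i\delta^{\mathbf B_i}_{\sigma_i}$.

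## III. Exactly Checkable HiRIP

Ref. [3] proposes to certify the HiRIP of a large Kronecker product by an exhaustive search over the supports of its small factors. That search in fact determines the constant exactly.

**Theorem 3.** *Let $\alpha_\ell$ and $\beta_\ell$ be the minimum and maximum of $\|\mathbf A_\ell\mathbf u\|^2$ over $s_\ell$-sparse unit vectors, where $1\le s_\ell\le n_\ell$. Put $\mathbf H=\mathbf A_1\otimes\dots\otimes\mathbf A_L$. Then the minimum and maximum of $\|\mathbf H\mathbf x\|^2$ over $(s_1,\dots,s_L)$-sparse unit vectors are $\prod_\ell\alpha_\ell$ and $\prod_\ell\beta_\ell$. In particular,*

$$
\delta^{\mathbf H}_{s_1,\dots,s_L}=\max\Big\{\prod_{\ell}\beta_\ell-1,\ 1-\prod_{\ell}\alpha_\ell\Big\}. \tag{5}
$$

*Proof.* We use induction on $L$, the case $L=1$ being the definition. Let $\mathbf x$ be an $(s_1,\dots,s_L)$-sparse unit vector and put $\mathbf B=\mathbf A_2\otimes\dots\otimes\mathbf A_L$. After deleting zero blocks and columns as before, we have $\alpha_1\mathrm{Id}\preceq\mathbf A_1^*\mathbf A_1\preceq\beta_1\mathrm{Id}$. Tensoring with $\mathbf B^*\mathbf B$ gives

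$$
\alpha_1q\le\|\mathbf H\mathbf x\|^2\le\beta_1q,\qquad q=\sum_i\|\mathbf B\mathbf x_i\|^2 .
$$

By the induction hypothesis, $\prod_{\ell\ge2}\alpha_\ell\le q\le\prod_{\ell\ge2}\beta_\ell$. Since $\alpha_1,\beta_1\ge0$, both bounds follow.

If each $\mathbf u_\ell$ is an $s_\ell$-sparse unit vector, then $\mathbf x=\mathbf u_1\otimes\dots\otimes\mathbf u_L$ is an $(s_1,\dots,s_L)$-sparse unit vector with $\|\mathbf H\mathbf x\|^2=\prod_\ell\|\mathbf A_\ell\mathbf u_\ell\|^2$. Taking all the $\mathbf u_\ell$ to be minimisers, or all to be maximisers, attains the two bounds. ∎

Evaluating (5) requires the extreme eigenvalues of $\binom{n_\ell}{s_\ell}$ Gram matrices of size $s_\ell\times s_\ell$ for each factor. The formula shows that the product bound of Theorems 1 and 2 is an equality whenever $\beta_\ell-1\ge1-\alpha_\ell$ for every $\ell$.

Theorem 3 also explains an observation of He and Joseph [6], who obtained no better bound for signals whose non-zero blocks share a common support. The extremal product vectors above are signals of this kind, so the two signal models have the same restricted isometry constant.

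## IV. Conclusions

The HiRIP bound for $\mathbf A\otimes\mathbf B$ follows by writing the RIP of $\mathbf A$ as a matrix inequality on the active blocks and tensoring it with $\mathbf B^*\mathbf B$. The signal is never flipped, reshaped or expanded in eigenvectors. The same step handles several levels and block-dependent matrices, and together with product test vectors it gives the exact HiRIP constant of a Kronecker product.
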